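# Hardness of learning conjunctions from a common payoff by playing conjunctions, decision trees or halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a learner that is told only whether its current hypothesis classified an unseen random example correctly. This is the feedback received by a team of learning automata. For conjunctive concepts under a distribution of full support, the team's game is known to have no spurious optimal points apart from empty concepts. We prove that, unless NP = RP, no polynomial-time learner of this kind whose trial hypotheses are conjunctions, decision trees or halfspaces can learn conjunctions to error 0.49 under all distributions. The result holds without noise, for every update rule, and whatever the form of the final hypothesis. Under the randomized exponential time hypothesis, such learners cannot succeed on $n$ attributes even in time $2^{n^{1/(\log\log n)^c}}$, for a constant $c$.

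**Keywords:** Learning automata, common payoff games, concept learning, evolvability, hardness of learning.

## 1. Introduction

Conjunctions are among the easiest concepts to learn from examples, even under classification noise [1, 2]. Rajaraman and Sastry [3], extending [4], proposed to learn them from much less information. A team of learning automata chooses a conjunction, the conjunction is tried on a random example, and every automaton is told whether the classification was right. Their main theorem says that, under a full-support assumption, every locally optimal choice of the team is either the target or an empty concept. Their stated aim was an efficient learner that works for every distribution, but their guarantee is asymptotic. Can any update rule make this game efficient?

The same feedback later became the basis of Valiant's model of evolvability [5, 6], where the distribution-free learnability of conjunctions was posed as an open problem [7]. Feldman [8] proved that reaching error $\epsilon$ takes $n^{\Omega(\log(1/\epsilon))}$ steps. This bound is polynomial for fixed $\epsilon$ and quasi-polynomial for inverse polynomial $\epsilon$. It leaves open that a team could reach 99% accuracy in polynomial time. To our knowledge, no superpolynomial bound at a fixed error was known, even for learners that try only conjunctions.

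We show that even 51% accuracy is out of reach. Suppose that the hypotheses tried by the learner are conjunctions, decision trees or halfspaces. Unless NP = RP, it cannot beat random guessing by any constant in polynomial time. Under the randomized exponential time hypothesis, it cannot do so in time $2^{n^{1/(\log\log n)^c}}$. The hard problems are noise-free and have full support, so the theorem of [3] applies to them. Unlike Feldman's bound, ours rests on a complexity assumption and restricts the hypotheses that are tried.

Section 2 defines the model. Section 3 gives the construction and proves the main result, Theorem 3, for all hypotheses of small *weight*. Section 4 shows that the familiar representations have small weight. Section 5 compares the result and its proof with earlier work, and Section 6 concludes.

## 2. Concept learning from a common payoff

We need only nominal attributes with two values, so the instance space is $\{0,1\}^n$. A hypothesis is a function $h:\{0,1\}^n\to\{-1,+1\}$. Logarithms are to base 2.

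*Definition 1.* A *conjunction* is a hypothesis that equals $+1$ exactly when $x_i\in v_i$ for all $i$, for given sets $v_i\subseteq\{0,1\}$. A *problem* $(f,\rho)$ consists of a conjunction $f$ and a distribution $\rho$ of full support. The *error* of $h$ is $\Pr_{x\sim\rho}[h(x)\ne f(x)]$.

*Definition 2.* A *payoff learner* is a randomized algorithm that is given $n$ and interacts with an unknown problem as follows. At each instant it *plays* a hypothesis $h$. A fresh $x\sim\rho$ is drawn, and the learner receives only the response 1 if $h(x)=f(x)$ and 0 otherwise. Finally it outputs a hypothesis. It has *advantage* $\gamma$ if, for every problem, the output has error at most $1/2-\gamma$ with probability at least $2/3$.

Plays are written in a representation that can be evaluated in polynomial time. Bounds on the running time and restrictions on the plays are required to hold for every sequence of responses. The output is unrestricted.

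*Remark 2.1.* On nominal attributes, Algorithm-1 of [3] is a payoff learner that plays conjunctions, because its two interactions at an instant then use the same concept. It remains one if the step size, starting point, restart policy or update rule is changed, or if the automata communicate. Unbiased classification noise only flips responses at random, so it cannot make the task easier.

*Remark 2.2.* The argument of [3] gives a path of at most $2n$ single changes from any conjunction to a nonempty target, along which the error never increases. First delete the values that the target excludes. Then add the missing values that it allows. The difficulty established below is that of finding such a path.

### 2.1. *The weight of a hypothesis*

*Definition 3.* A *product function* is a function $g(x)=\prod_i g_i(x_i)$ with complex-valued factors satisfying $|g_i|\le1$. The *weight* $\|h\|$ is the infimum of $\sum_j|c_j|$ over all finite expansions $h=\sum_j c_jg^{(j)}$ into product functions.

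The weight is subadditive and submultiplicative. The indicator of a conjunction is a product function, so a conjunction has weight at most 3.

## 3. A family of hard conjunctive concepts

### 3.1. *Constraint systems*

A *constraint system* $\Phi$ has $N$ constraints on variables that take values in an alphabet $\Sigma$. Each constraint $c$ involves at most $q$ variables and is given by the list $S_c$ of tuples that it accepts, with $|S_c|\le A$. The number of constraints involving variable $v$ is $\deg(v)\ge1$. The *value* of $\Phi$ is the largest fraction of constraints satisfied by one assignment.

We use two known results on probabilistically checkable proofs. They are stated as Theorems 1.5 and 1.4 in [10]. The form below is obtained by listing the verifier's coin tosses and accepted answers.

*Theorem 1.* *A 3-SAT formula of length $m$ can be transformed, in time $m^{O(q)}$, into a constraint system with $N,|\Sigma|\le m^{O(1)}$. The system has value 1 if the formula is satisfiable and value at most $\delta$ otherwise. One may take either*

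1. *$q=O(1/\epsilon)$ and $\delta=2^{-(\log m)^{1-\epsilon}}$, for any fixed $\epsilon\in(0,1)$ [9]; or*
2. *$q=(\log\log m)^{O(1)}$ and $\delta=m^{-\Omega(1)}$ [10].*

The *sliding scale conjecture* [11] would allow $q=O(1)$ and $\delta=1/m$. The *randomized exponential time hypothesis* (ETH) implies that 3-SAT on $\nu$ variables has no randomized algorithm running in time $2^{o(\nu)}$.

### 3.2. *The construction*

Fix $\Phi$ and an integer $d\ge\max(q,60)$, and put

$$K=5d^3,\qquad M=72qA^2K^2 .$$

The first ingredient is a version of the dual polynomial for OR [12, 13]. We include the proof.

*Lemma 1.* *There are distributions $\pi_0,\pi_1$ on $\{0,\dots,K\}$, computable in time polynomial in $d$, such that $\pi_0(0)\ge1-1/d$, $\pi_1(0)=0$, and every polynomial of degree less than $d$ has the same mean under both.*

*Proof.* Let $r=d-1$, and take the $d+1$ nodes $0$, $1$ and $5dj^2$ for $1\le j\le r$. For a node $u$, let $\psi(u)$ be proportional to $\prod_{u'\ne u}(u-u')^{-1}$, scaled so that $\psi(0)=1$. By Lagrange interpolation, $\sum_u\psi(u)p(u)=0$ whenever $\deg p<d$. The signs alternate, so $\psi(1)<0$. Moreover,

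$$|\psi(5dj^2)|=\frac1{5dj^2-1}\prod_{\substack{1\le i\le r\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{5dj^2-1}\cdot\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac1{2dj^2}.$$

Hence the positive part of $\psi$ has mass at most $1+1/d$. Taking $p=1$ shows that the negative part has the same mass. Let $\pi_0$ and $\pi_1$ be these two parts, normalized. ∎

**Attributes.** There is an attribute $(w,c,j,\alpha)$ for each *side* $w\in\{+1,-1\}$, constraint $c$, index $j\in\{1,\dots,M\}$ and tuple $\alpha\in S_c$. Their number is at most $2NMA\le NA^3d^9$. We add dummy attributes to reach any desired $n\ge NA^3d^9$. The attributes are organized in two ways.

- The *cell* $(w,c,j)$ consists of the attributes $(w,c,j,\alpha)$ with $\alpha\in S_c$. Each side has $NM$ cells.
- The *group* $(v,a)$ consists of the attributes, on both sides, whose tuple gives variable $v$ the value $a$. We keep only nonempty groups. Each attribute lies in at most $q$ groups.

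Put $p_v=\deg(v)/(dqN)$, so that $\sum_vp_v\le1/d$.

**The experiment.** All choices below are made independently.

1. Mark each group $(v,a)$ with probability $p_v$. Let $R$ be the set of marked groups. An attribute that lies in a marked group is *scrambled*.
2. Draw a uniform sign $\beta$, and draw $s\sim\pi_0$ and $s'\sim\pi_1$.
3. *Activate* a uniformly random set of $s$ cells on side $\beta$ and of $s'$ cells on side $-\beta$.
4. Form $x$ as follows. Scrambled attributes receive independent fair bits. Any other attribute is 1 exactly when it lies in an active cell.

The experiment can be sampled from $\Phi$ alone. For any function $h$, define

$$\Delta_R(h)=E[\,\beta\,h(x)\mid R\,]. \tag{3.1}$$

### 3.3. *Analysis of the construction*

The analysis has three steps. Lemma 2 shows that, if $\Phi$ has small value, hypotheses of small weight have exponentially small correlation with $\beta$. Lemma 3 shows that, if $\Phi$ is satisfiable, there are two incompatible problems whose responses differ essentially only through such correlation. Theorem 2 combines the two into a test for satisfiability.

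*Lemma 2.* *If $\Phi$ has value at most $d^{-11q}$, then $E|\Delta_R(h)|\le2^{-d}\|h\|$ for every $h$.*

*Proof.* By the triangle inequality, it suffices to prove $E|\Delta_R(g)|\le2^{-d}$ for a product function $g$. Put $\delta_i=|g_i(1)-g_i(0)|$. The parallelogram law gives

$$\left|\frac{g_i(0)+g_i(1)}2\right|\le\sqrt{1-\delta_i^2/4}\le e^{-\delta_i^2/8}. \tag{3.2}$$

Let $\xi_z\in\{0,1\}$ indicate that cell $z$ is active. Given $R$, averaging $g(x)$ over the fair bits yields

$$\kappa_R\prod_z\varphi_z(\xi_z),\qquad\text{where}\quad\varphi_z(\xi)=\prod_{i\in z\text{ unscrambled}}g_i(\xi).$$

Here $\kappa_R$ is the product of $(g_i(0)+g_i(1))/2$ over the scrambled attributes and of $g_i(0)$ over the dummy attributes. All these factors have modulus at most 1.

Call a group *heavy* if the sum of $\delta_i^2$ over its attributes is at least $8q$. Let $L_v=\{a:(v,a)\text{ is heavy}\}$.

*Case 1: $\sum_vp_v|L_v|\ge2d$.*

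Let $H$ be the number of marked heavy groups. Each attribute is in at most $q$ groups, so the sum of $\delta_i^2$ over the scrambled attributes is at least $8H$. By (3.2), $|\Delta_R(g)|\le|\kappa_R|\le e^{-H}$. Therefore

$$E|\Delta_R(g)|\le\prod_v\bigl(1-(1-e^{-1})p_v\bigr)^{|L_v|}\le e^{-d}.$$

*Case 2: $\sum_vp_v|L_v|<2d$.*

Put $e_z=|\varphi_z(1)-\varphi_z(0)|$. For every $R$ we have $e_z\le2$ and, by telescoping, $e_z\le\sum_{i\in z}\delta_i$. We first bound the average of $e_z$ over one side $w$.

Let $\Lambda=12qKd^2\le d^7$, and divide the constraints into three kinds.

(a) *Those with $\sum_{v\in c}|L_v|>\Lambda$.* In the present case this sum has average less than $2qd^2$ over the constraints. By Markov's inequality, the fraction of kind (a) is at most $1/(6K)$.

(b) *Those not of kind (a) that accept a tuple $\alpha$ with $\alpha_v\in L_v$ for all $v\in c$.* Give each variable an independent uniform value from $L_v$, or any value if $L_v$ is empty. This satisfies each constraint of kind (b) with probability at least $\Lambda^{-q}$. So the fraction of kind (b) is at most $\Lambda^qd^{-11q}\le d^{-4}\le1/(6K)$.

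(c) *The rest.* For each $\alpha\in S_c$, the $M$ attributes $(w,c,j,\alpha)$ lie in a common group that is not heavy. By Cauchy–Schwarz, their $\delta_i$ have average at most $\sqrt{8q/M}=1/(3AK)$. So $e_z$ has average at most $1/(3K)$ over the cells $(w,c,j)$ of this constraint.

Adding the three contributions, for every $R$ and each side,

$$\frac1{NM}\sum_{z\text{ on side }w}e_z\le\frac2{6K}+\frac2{6K}+\frac1{3K}=\frac1K. \tag{3.3}$$

For $b\in\{0,1\}$, let $U_{w,b}$ be the mean of $\prod_{z\text{ on side }w}\varphi_z(\xi_z)$ when the number of active cells on that side has law $\pi_b$. Expand this product over sets $I$ of cells on side $w$:

$$\sum_I\ \prod_{z\in I}\xi_z\ \prod_{z\in I}\bigl(\varphi_z(1)-\varphi_z(0)\bigr)\prod_{z\notin I}\varphi_z(0).$$

If $u\le K$ cells are active and $|I|=\ell$, then $\prod_{z\in I}\xi_z$ has mean $\binom u\ell/\binom{NM}\ell$. This is a polynomial of degree $\ell$ in $u$, and its value lies in $[0,(K/(NM))^\ell]$. By Lemma 1, the terms with $\ell<d$ contribute equally to $U_{w,0}$ and $U_{w,1}$. Using (3.3),

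$$|U_{w,0}-U_{w,1}|\le\sum_{\ell\ge d}\Bigl(\frac K{NM}\Bigr)^{\ell}\frac{(\sum_ze_z)^\ell}{\ell!}\le\sum_{\ell\ge d}\frac1{\ell!}\le2^{-d}.$$

Finally,

$$\Delta_R(g)=\tfrac12\kappa_R\,(U_{+1,0}U_{-1,1}-U_{+1,1}U_{-1,0}),$$

and $|U_{w,b}|\le1$. Hence $|\Delta_R(g)|\le2^{-d}$ for every $R$. ∎

If $\Phi$ is satisfiable, a conjunction predicts $\beta$ on most outcomes of the experiment, but not on all. We now reweight the outcomes to obtain noise-free problems. Put

$$P=\pi_0(0),\qquad P'=\prod_v(1-p_v),\qquad Z=PP'+1-P .$$

All three numbers lie in $[1-1/d,1]$. Define

$$C(h)=-\frac1Z\,E\bigl[h(x)\,I\{s>0\}\bigr], \tag{3.4}$$

where $I\{\cdot\}$ denotes an indicator. None of these quantities refers to a satisfying assignment.

*Lemma 3.* *If $\Phi$ is satisfiable, there are problems $(f_w,\rho_w)$, $w=\pm1$, such that for every hypothesis $h$:*

1. *$\bigl|E_{\rho_w}[f_wh]-C(h)\bigr|\le2E|\Delta_R(h)|+2^{-d}$ for both values of $w$;*
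2. *the errors of $h$ in the two problems add up to at least $1-3/d$.*

*Proof.* Let $\sigma$ be a satisfying assignment. Let $f_w$ be the conjunction requiring that attribute $(w,c,j,\sigma|_c)$ be 0 for all $c$ and $j$. Let $G$ be the event that no group $(v,\sigma(v))$ is marked. It is determined by $R$ and has probability $P'$. Define

$$\omega_w=w\beta\,I\{G\}-I\{s>0\}.$$

When $s=0$, we have $|\omega_w|=I\{G\}$. When $s>0$, the average of $|\omega_w|$ over $\beta$ is 1. Thus $E|\omega_w|=Z$, and

$$\rho'_w(y)=\frac1Z\,E\bigl[\,|\omega_w|\,I\{x=y\}\bigr]$$

is a distribution. Let $\rho_w$ draw from the uniform distribution with probability $2^{-M}$ and from $\rho'_w$ otherwise. It has full support.

*Part 1.* On $G$, no attribute used by $f_w$ is scrambled, so $f_w(x)=+1$ exactly when side $w$ has no active cell. Since $s'\ge1$, this means that $\beta=w$ and $s=0$, which on $G$ is equivalent to $\omega_w>0$. Hence $f_w(x)|\omega_w|=\omega_w$ on $G$.

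Off $G$, we have $\omega_w\in\{0,-1\}$, and at least $M$ attributes used by $f_w$ are fair bits. So the same identity fails with probability at most $2^{-M}$, and then by 2.

Since $Z\ge1/2$, it follows that $E_{\rho'_w}[f_wh]$ is within $4\cdot2^{-M}$ of

$$\frac1Z\,E[\omega_wh(x)]=C(h)+\frac wZ\,E\bigl[I\{G\}\Delta_R(h)\bigr].$$

Passing to $\rho_w$ changes the mean by at most $2\cdot2^{-M}$. As $6\cdot2^{-M}\le2^{-d}$, the first claim follows.

*Part 2.* The event $G\cap\{s=0\}$ has probability $PP'\ge1-2/d$. On it, $|\omega_{+1}|=|\omega_{-1}|=1$ and $f_{+1}(x)=-f_{-1}(x)$, so $h$ is wrong in one of the two problems. The errors therefore add up to at least $(1-2^{-M})PP'/Z\ge1-3/d$. ∎

*Theorem 2.* *Let $d\ge\max(q,60)$, $n\ge NA^3d^9$ and $t\le2^{d/5}$. Suppose that a payoff learner on $n$ attributes runs in time $t$, plays only hypotheses of weight at most $2^{d/5}$, and has advantage $2/d$. Then a randomized algorithm, given $\Phi,d,n,t$, distinguishes value 1 from value at most $d^{-11q}$ with bounded error, in time polynomial in $n$, $t$ and the size of $\Phi$.*

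*Proof.* Put $\theta=(100t)^{-2}$ and $V(h)=E[\Delta_R(h)^2]$. Consider the following test.

**Algorithm-1**

- Run the learner, answering each play $h$ as follows. With probability $(1-P)/Z$, draw $x$ from the experiment conditioned on $s>0$, and respond 1 exactly when $h(x)=-1$. Otherwise respond with a fair bit.
- For each hypothesis played, estimate $V(h)$ to within $\theta/3$, with failure probability at most $1/(1000t)$.
- Accept if some estimate is at least $2\theta/3$.

By (3.4), the simulated response is 1 with probability $(1+C(h))/2$. Also, $V(h)$ is the mean of $\beta h(x)\,\tilde\beta h(\tilde x)$ over two runs of the experiment that share $R$ and are otherwise independent. By Hoeffding's inequality, polynomially many samples in $t$ give the required estimates. All probabilities used are rationals of polynomial length, and they can be sampled with negligible error.

*Case 1: $\Phi$ has value at most $d^{-11q}$.*

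We have $|\Delta_R(h)|\le1$, so Lemma 2 gives $V(h)\le2^{-4d/5}$ for every play. This is less than $\theta/3$, because $t^2\le2^{2d/5}$ and $d\ge60$. The test accepts with probability at most $0.001$.

*Case 2: $\Phi$ is satisfiable.*

Call $h$ *revealing* if $V(h)\ge\theta$. Let $\tau$ be the probability that the simulated run plays a revealing hypothesis.

If $h$ is not revealing, then $E|\Delta_R(h)|\le1/(100t)$. In problem $(f_w,\rho_w)$ the response is 1 with probability $(1+E_{\rho_w}[f_wh])/2$. By Lemma 3, this differs from the simulated probability by at most $1/(100t)+2^{-d-1}\le1/(50t)$.

Couple the simulated run with runs on the two problems. Give all three the same internal coins, and generate their responses at each instant from a common uniform random number. Each real run departs from the simulated run before a revealing play with probability at most $1/50$. So the three outputs coincide with probability at least $1-\tau-0.04$.

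On the other hand, both real runs succeed with probability at least $1/3$. Their outputs then differ, since by Lemma 3 no hypothesis has error at most $1/2-2/d$ in both problems. Hence $\tau\ge1/3-0.04$, and the test accepts with probability at least $0.28$.

Repeat the test ten times and accept if any run accepts. This errs with probability below $0.1$ in both cases. ∎

We can now prove the main result.

*Theorem 3.* *In each of the following settings, there is no payoff learner that, for all large $n$, plays only hypotheses of weight at most $2^{\lambda(n)}$ and has advantage $1/\lambda(n)$.*

1. *NP ≠ RP, the learner runs in polynomial time, and $\lambda(n)=2^{(\log n)^{1-\epsilon}}$ for any fixed $\epsilon\in(0,1)$.*
2. *Randomized ETH holds, the learner runs in time $2^{\lambda(n)}$, and $\lambda(n)=n^{1/(\log\log n)^c}$ for a suitable constant $c$.*
3. *Randomized ETH and the sliding scale conjecture hold, the learner runs in time $2^{\lambda(n)}$, and $\lambda(n)=n^c$ for a suitable constant $c>0$.*

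*Proof.* Transform a formula of length $m$ into a system $\Phi$ with parameters $q$ and $\delta$ as specified below. We may assume $\delta\ge1/m$. Take $d=\lfloor\delta^{-1/(11q)}\rfloor$ and $n=m^{Bq}$, where the integer constant $B$ is large enough that $n\ge NA^3d^9$. In each setting $d\ge\max(q,60)$ for large $m$. Theorem 2 applies once $\lambda(n)\le d/5$, and then decides satisfiability in time polynomial in $n$ and $t$.

*Part 1.* Use the first choice in Theorem 1, with $\epsilon/2$ in place of $\epsilon$. Then $\log d=\Theta((\log m)^{1-\epsilon/2})$, whereas $\log\lambda(n)=O((\log m)^{1-\epsilon})$. A polynomial running time is eventually below $2^{\lambda(n)}$. So 3-SAT is in BPP, which by self-reducibility gives NP = RP.

*Part 2.* Use the second choice, with $q=\lceil(\log\log m)^{c_1}\rceil$ for a constant $c_1$, and set $c=2c_1+1$. Then $\log d=\Theta((\log m)/q)$, whereas

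$$\log\lambda(n)\le\frac{Bq\log m}{(\log\log m)^{2c_1+1}}=o\Bigl(\frac{\log m}q\Bigr).$$

So 3-SAT is decided in time $2^{m^{o(1)}}$. After removing repeated clauses, a formula on $\nu$ variables has length $m=O(\nu^3\log\nu)$. This contradicts randomized ETH.

*Part 3.* Here $q=O(1)$, $d=m^{\Omega(1)}$ and $n=m^{O(1)}$. Choose $c$ so that $n^c\le\min(d/5,m^{1/4})$ for large $m$. The running time is then $2^{O(m^{1/4})}=2^{o(\nu)}$. ∎

## 4. Playing disjunctive expressions, trees and halfspaces

Theorem 3 already covers every team that plays conjunctions. The next lemma shows that several richer hypothesis spaces do not help.

*Lemma 4.*

1. *A decision tree with $L$ leaves has weight at most $L$.*
2. *A halfspace with arbitrary real coefficients has weight $O(n\log n)$.*
3. *Any Boolean function of $k$ hypotheses of weight at most $W$ has weight at most $(1+W)^k$.*

*Proof.* A tree is a signed sum of the indicators of its leaves, and these are product functions.

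A halfspace on $\{0,1\}^n$ has a representation with integer coefficients $a_i$ of magnitude $2^{O(n\log n)}$ [14]. Let $T=1+2\sum_i|a_i|$. The indicator of the halfspace is $I\{a\cdot x\bmod T\in J\}$ for a cyclic interval $J$ of $\mathbb Z_T$. The Fourier coefficient of the indicator of $J$ at frequency $j\ne0$ has modulus at most $1/(2\min(j,T-j))$. The moduli therefore sum to $O(\log T)$. Each character $x\mapsto e^{2\pi\mathrm i\,j(a\cdot x)/T}$ is a product function, which gives the second claim.

The third claim follows from submultiplicativity and the identity

$$F(h_1,\dots,h_k)=\sum_{b\in\{\pm1\}^k}F(b)\prod_{j=1}^k\frac{1+b_jh_j}2 .\qquad∎$$

*Corollary 1.* *In each setting of Theorem 3, advantage $1/\lambda$ is impossible for learners that play conjunctions, halfspaces or explicitly written decision trees. It is also impossible if each play is a Boolean function of at most $\sqrt\lambda$ parts, each part being a conjunction, a halfspace or a tree with at most $2^{\sqrt\lambda-1}$ leaves. This includes $k$-term disjunctive expressions with $k\le\sqrt\lambda$.*

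*Proof.* An explicitly written tree has no more leaves than the running time. By Lemma 4, all the plays listed have weight at most $2^\lambda$ for large $n$. ∎

*Remark 4.1.* In evolvability with Boolean loss [5, 8], the target is accessed only through the empirical accuracy of each candidate on its own independent examples. An evolution algorithm with Boolean hypotheses is thus a payoff learner. Our targets become monotone when all attributes are complemented. So, unless NP = RP, no polynomial-time algorithm using the above representations evolves monotone conjunctions under all distributions to any fixed error below $1/2$ with probability $2/3$.

## 5. Discussion

The closest earlier result is Feldman's [8, Theorem 3.5]. It concerns correlational queries, that is, estimates of the payoff. Learning conjunctions of $k$ variables to error $2^{-k}/6$ with $Q$ queries of tolerance $\tau$ requires $Q/\tau^2\ge(n/8k)^{k/3}/16$. That bound is unconditional and allows arbitrary queries, so Theorem 3 does not subsume it. However, positive examples have probability $O(2^{-k})$ in its hard problems, and the hypothesis that rejects everything is already very accurate there. In our problems the two classes are nearly balanced. We take from [8] the idea of treating a target and a distribution as one signed measure and hiding it behind a negative reference measure.

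Feldman and Kanade [15] showed that computation, as well as information, can limit learning from statistical queries. Gollakota, Karmalkar and Klivans [16] proved exponential correlational-query bounds for *agnostic* learning of conjunctions, where labels need not agree with any conjunction.

Lemma 2 belongs to the line of work on the hardness of fitting noisy conjunctions. Feldman, Guruswami, Raghavendra and Wu [17] matched four moments to rule out constant advantage for a halfspace. Ghoshal and Saket [18] extended this to functions of a constant number of halfspaces. Their test also combines replicated coordinates, a sparse signal and blocks of random bits. Decoding short lists into an assignment is standard in these reductions. The use of a dual polynomial as a pair of distributions that only a wide test can distinguish appears in [19].

The present problem needs two further steps. First, a learner can detect any inverse polynomial change in the payoff by repeating a play, so constant or inverse polynomial soundness would not suffice. Lemma 2 gives the bound $2^{-d}$. Second, the labels must be exactly those of a conjunction. Lemma 3 achieves this by a reweighting that depends on the unknown assignment. The payoff of every non-revealing hypothesis can nevertheless be simulated without that assignment.

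The single response per example is essential. Suppose a learner could try two conjunctions on the same example. Playing the always-true conjunction would reveal the label, and playing a literal would then reveal an attribute. The elimination algorithm of [1] could then be run in polynomial time, one literal at a time.

We have not removed the restriction on the plays. Our argument does not extend to general circuits, which can look for the scrambled groups and ignore them. There are also known obstacles to basing representation-independent hardness of learning on NP-hardness [20].

## 6. Conclusion

The common payoff game for conjunctive concepts has no spurious optimal points apart from empty concepts, and short paths of nondecreasing payoff lead to the target. Nevertheless, unless NP = RP, no polynomial-time team playing this game gains a constant advantage over guessing under all distributions. Playing decision trees, halfspaces or short disjunctive expressions does not change this. Under that assumption, an efficient learner must restrict the distribution, receive more than one response per example, or play hypotheses of very large weight. Whether the last option suffices for constant error remains open.
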